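\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sr}{\operatorname{sr}}
\newcommand{\nor}[1]{\|#1\|}
\newcommand{\tri}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ang}[1]{\langle #1\rangle}

\title[Gaussian Approximation of Bayesian DNN at Sublinear Width]{Gaussian Approximation of Bayesian Deep ReLU Networks: the Sharp Width Threshold in Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
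\subjclass[2020]{60F05, 60G15, 62G08, 68T07}
\keywords{Neural Networks, Bayesian posterior, Gaussian processes, Wasserstein distance}

\begin{document}

\begin{abstract}
We consider regression from $k$ samples in fixed dimension $d$, with the prior given by a fully connected ReLU network of width $n$, arbitrary fixed depth and the usual Gaussian parameters. We prove that the posterior becomes that of the limiting Gaussian process at width $k^{d/(d+3)}$. Above this order, the quadratic Wasserstein distance between the two posteriors is negligible compared with their spread. Just below it, the network outperforms the Gaussian process. These results hold for every regression function of H\"older smoothness above $3/2$, when the likelihood is tempered by an arbitrarily small amount. Without tempering, the approximation holds in a smoothed norm. In both cases, networks above the threshold cannot contract faster than $k^{-3/(2d+6)}$, however simple the regression function is.
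\end{abstract}

\maketitle

\section{Introduction}

A neural network with random parameters is a prior on functions. Its posterior is hard to study, because the data act on all the hidden layers in a non-convex way. The posterior of a Gaussian process is instead explicit, and its statistical properties are well understood. Much of the interest in wide limits comes from the hope of replacing the former with the latter.

\subsection{Bayesian neural networks}
Convergence of the prior was established in \cite{Nea96} for one hidden layer and in \cite{Mat18,Lee18} for deep networks. Basteri and Trevisan \cite{BT24} made it quantitative in the Wasserstein distance $\W_2$. They asked what happens as the number $k$ of inputs grows, and whether such bounds pass to the Bayes posterior, whose convergence had been proved in \cite{Hro20}. For a fixed data set, the latter question was settled in \cite{Tre23,CP25}, with an error of order $1/n$ in the width $n$.

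Statistical questions, however, concern $k\to\infty$. The posterior then shrinks, so an approximation is informative only if its error is smaller than the posterior spread. Moreover, the posterior is carried by a set of exponentially small prior probability, about which a Wasserstein bound on the prior says nothing. We determine how wide a ReLU network has to be in this regime.

\subsection{Our contribution}
We follow the notation of \cite{BT24}. Fix $L\ge2$, $\kappa\ge1$ and $\sigma(z)=\max\{z,0\}$, and let
\[ f^{(1)}[x]=W^{(0)}x+b^{(0)},\qquad f^{(\ell+1)}[x]=W^{(\ell)}\sigma(f^{(\ell)}[x])+b^{(\ell)}\in\R^{n_{\ell+1}}. \]
Here $n_0=d$, $n_L=1$, and $n\le n_\ell\le\kappa n$ for the hidden layers. The entries of $W^{(\ell)}$ and $b^{(\ell)}$ are independent centered Gaussians with variances $c_w^{(\ell)}/n_\ell$ and $c_b^{(\ell)}$, for fixed $c_w^{(\ell)},c_b^{(\ell)}>0$.

The inputs $\X=\{x_i\}_{i=1}^k$ are i.i.d.\ on $[0,1]^d$, with a density bounded away from zero and infinity. For a fixed function $f_*$, we observe
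\[ y=f_*[\X]+\sqrt s\,\xi\in\R^k,\qquad s\in[0,1], \]
where $\xi$ is an independent standard Gaussian vector. The posterior of the network outputs, with all the layers updated by the data, is
\[ \pi(dv)\ \propto\ e^{-\nor{y-v}^2/2}\ \PP_{f^{(L)}[\X]}(dv). \]
The unit variance in the likelihood is a normalization, since the last layer can be rescaled. For $s=1$ the noise is correctly specified. For $0<s<1$ the true likelihood is raised to the power $s$, which gives the tempered posterior of \cite{BPY19}. The case $s=0$ is that of noiseless data.

Let $K=K^{(L)}[\X]$ be the covariance of the wide limit (Section~\ref{sec:kernels}). The Gaussian process posterior is
\[ \gamma=\N(Sy,S),\qquad S=K(\Id+K)^{-1}. \]
Its spread is governed by
\[ D=k^{d/(d+3)}. \]
Indeed, we will see that, with probability tending to one,
\begin{equation}\label{eq:spread} cD\le\tr(S^2)\le\tr(S)\le CD. \end{equation}
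Write $M_\sharp\pi$ for the image of $\pi$ under a matrix $M$.

\begin{theorem}\label{thm:main}
Let $f_*\in C^\beta([0,1]^d)$ with $\beta>3/2$, and let $k\to\infty$ with $n/D\to\infty$. If $s<1$, then
\begin{equation}\label{eq:main} \frac{\W_2^2(\pi,\gamma)}{\tr(S)}\to0\quad\text{in probability.} \end{equation}
If $s=1$, then $\W_2^2(\sqrt S_\sharp\pi,\sqrt S_\sharp\gamma)/\tr(S^2)\to0$ in probability. In both cases, the logarithms of the marginal likelihoods of the two models differ by $o_\PP(D)$.
\end{theorem}

Each denominator is the total variance of the corresponding Gaussian law. The required width is sublinear in $k$, with an exponent independent of the depth and no logarithmic factor. For $d\le2$, the theorem even covers deep networks with far fewer parameters than samples. It allows us to transfer precise statistical properties to finite networks.

\begin{corollary}\label{cor:stat}
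Under the assumptions of Theorem~\ref{thm:main}, let $v$ be sampled from $\pi$.
\begin{enumerate}
\item If $s<1$, then $\nor{v-f_*[\X]}^2=\tr(S)+s\tr(S^2)+o_\PP(D)$. The posterior mean is at distance $o_\PP(\sqrt D)$ from the kernel ridge estimator $Sy$. The credible ball around it, of any fixed level in $(0,1)$, contains $f_*[\X]$ with probability tending to one.
\item For every $s\le1$, we have $\nor{v-f_*[\X]}^2\ge cD$ with probability tending to one.
\end{enumerate}
\end{corollary}

The root mean square error is thus at least of order $\sqrt{D/k}=k^{-3/(2d+6)}$, even when $f_*$ is linear. Above the threshold, depth gives no adaptation to smoothness or to low-dimensional structure. Below it, the behaviour changes.

\begin{theorem}\label{thm:narrow}
Let $s<1$ and $f_*\in C^\beta([0,1]^d)$ with $3/2<\beta<(d+3)/2$. If $D^\theta\le n\le D$ for a fixed $\theta>0$, then
\[ \int\nor{v-f_*[\X]}^2\,\pi(dv)=O_\PP\Big(n\log\frac{2D}{n}+k\Big(\frac{\log k}{n}\Big)^{2\beta/d}\Big). \]
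In particular, if $\theta>3/(2\beta)$ and $n/D\to0$, the ratio in \eqref{eq:main} is at least $1-o_\PP(1)$.
\end{theorem}

The order $D$ is therefore sharp in \eqref{eq:main} for each individual $f_*$. For $n\asymp k^{d/(2\beta+d)}$, the same prior attains the minimax rate $k^{-\beta/(2\beta+d)}$ up to logarithms.

\subsection{Related literature}
The closest results are the posterior bounds in \cite{Tre23,CP25}, whose constants depend on the data set. Functional bounds for the prior are proved in \cite{Fav25}, and a large deviation approach to the posterior is proposed in \cite{PTZ26}. Growing samples have mainly been studied when $k$, $n$ and $d$ are proportional: see \cite{Pac23,Bag26} for predictions from statistical physics, and \cite{Cam25} for a theorem with labels generated by the prior. To our knowledge, no comparison between the two posteriors was available for $n\ll k$.

The role of an effective dimension such as $D$ is familiar for random features \cite{Bac17b,RR17}. There, a single hidden layer is drawn once and is not updated by the data. The exponent $3/2$ reflects the spectrum of deep ReLU kernels \cite{BB21}. For Gaussian priors, statements like Corollary~\ref{cor:stat} go back to \cite{VZ08,Cas08,KVZ11}. Near-minimax contraction for networks is known for suitably designed priors or architectures \cite{PR18,KK25,CE25}. Corollary~\ref{cor:stat} shows that it fails for the standard prior once $n\gg D$.

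Our proof keeps the induction over layers of \cite{BT24}, which separates an inherited error from a sampling error. We also use the Powers--St{\o}rmer inequality, as in \cite{Fav25}. The new difficulty is that the data reweight the hidden layers by a factor $e^{O(D)}$. We therefore approximate the random covariance of the network down to the statistical resolution, with failure probability $e^{-cn}$. The key estimate is an exponential moment bound for the sum of the squared slopes of a neuron over its nodal intervals. Measuring regularity by the $2$-variation of the derivative is an idea from the theory of superposition operators \cite{BLS06}.

\subsection{Extensions and future work}
We do not prove \eqref{eq:main} for $s=1$. In that case our argument does not control oscillations far below the statistical resolution, which are those damped by $\sqrt S$. Our statements concern the outputs at the training inputs, and we give no rate in \eqref{eq:main}. The window $n\asymp D$, rougher functions $f_*$, and the case $s>1$ are also left open.

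\subsection{Structure of the paper}
Section~\ref{sec:notation} collects notation and standard tools. Section~\ref{sec:proof} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:stat}, using three lemmas established in Sections~\ref{sec:regular}--\ref{sec:approx}. Theorem~\ref{thm:narrow} is proved in Section~\ref{sec:narrow}.

\section{Notation}\label{sec:notation}

Constants $c,C>0$ may depend on the fixed parameters of the model, but never on $k$, $n$ or the scale $H$ introduced below. We set $h=k^{-1/(d+3)}$, so that $D=h^{-d}=kh^3$.

We write $\nor\cdot$ for Hilbert and Hilbert--Schmidt norms, $\nor\cdot_1$ for the trace norm, $U^\tau$ for the adjoint, and $\lambda_1\ge\lambda_2\ge\dots$ for eigenvalues. Inequalities between symmetric matrices or kernels refer to the positive semi-definite order. We use Mirsky's inequality $\sum_j|\lambda_j(A)-\lambda_j(B)|\le\nor{A-B}_1$, as well as
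\begin{gather}
\nor{UU^\tau-VV^\tau}_1\le(\nor U+\nor V)\nor{U-V},\label{eq:gram}\\
\ang{\varphi,(\lambda\Id+UU^\tau)^{-1}\varphi}=\min_\alpha\big\{\lambda^{-1}\nor{\varphi-U\alpha}^2+\nor\alpha^2\big\}.\label{eq:ridge}
\end{gather}
Define the \emph{soft rank} of a matrix by
\[ \sr(\Delta)=\inf\{\operatorname{rank}\Delta_0+\nor{\Delta_1}_1:\ \Delta=\Delta_0+\Delta_1\}. \]
For $K,\Sigma\ge0$, we have
\begin{equation}\label{eq:resolvent} \nor{(\Id+K)^{-1}-(\Id+\Sigma)^{-1}}_1\le\sr(\Sigma-K). \end{equation}
Indeed, the difference equals $(\Id+K)^{-1}(\Delta_0+\Delta_1)(\Id+\Sigma)^{-1}$. Its first $\operatorname{rank}\Delta_0$ singular values are at most $1$, and the others sum to at most $\nor{\Delta_1}_1$.

\subsection{Random variables}
We refer to \cite{Ver18} for the sub-exponential norm $\nor\cdot_{\psi_1}$, the inequalities of Bernstein and Dudley, Gaussian concentration, and the operator norm of Gaussian matrices. A centered Gaussian vector $g$ satisfies $\nor{\nor g^2}_{\psi_1}\le C\EE\nor g^2$. We need two further tools.

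Let $X_i$ be i.i.d.\ in a finite-dimensional normed space, with $\nor{\nor{X_i}}_{\psi_1}\le C$. The martingale argument of Yurinskii \cite{Yur76} gives, for $Z=\nor{\frac1n\sum_{i\le n}(X_i-\EE X_i)}$,
\begin{equation}\label{eq:yur} \PP(Z>\EE Z+t)\le e^{-cn\min\{t,t^2\}}, \end{equation}
where $c$ depends only on $C$.

Let $\varphi_i$ be i.i.d.\ in an $N$-dimensional Hilbert space, with $Q=\EE[\varphi_i\otimes\varphi_i]$ and $\ang{\varphi_i,(\lambda\Id+Q)^{-1}\varphi_i}\le a$ for some $a\ge1$. Apply the matrix Chernoff bound \cite[Theorem 1.1]{Tro12} to the matrices $\lambda\Id+\varphi_i\otimes\varphi_i$, conjugated by $(\lambda\Id+Q)^{-1/2}$. With probability at least $1-Ne^{-n/(16a)}$, it gives
\begin{equation}\label{eq:chernoff} \lambda\Id+\frac1n\sum_{i\le n}\varphi_i\otimes\varphi_i\ge\frac12(\lambda\Id+Q). \end{equation}

\subsection{Wasserstein distance}
The quantity $\W_2^2$ is the infimum of $\EE\nor{X-Y}^2$ over couplings, and it is convex in each argument. The Powers--St{\o}rmer inequality \cite{PS70} states that
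\begin{equation}\label{eq:ps} \nor{\sqrt A-\sqrt B}^2\le\nor{A-B}_1\qquad(A,B\ge0). \end{equation}
Hence $\W_2^2(\N(a,A),\N(b,B))\le\nor{a-b}^2+\nor{A-B}_1$.

\subsection{Neural network kernels}\label{sec:kernels}
For a covariance kernel $\Sigma$ on $[0,1]^d$, let $\Psi(\Sigma)=\EE[\sigma(g)\otimes\sigma(g)]$, where $g\sim\N(0,\Sigma)$. Set $\Sigma^{(1)}[x,x']=K^{(1)}[x,x']=c_b^{(0)}+c_w^{(0)}\ang{x,x'}/d$, and
\[ K^{(\ell+1)}=c_b^{(\ell)}+c_w^{(\ell)}\Psi(K^{(\ell)}),\qquad \Sigma^{(\ell+1)}=c_b^{(\ell)}+\frac{c_w^{(\ell)}}{n_\ell}\sum_{i=1}^{n_\ell}\sigma(f^{(\ell)}_i)\otimes\sigma(f^{(\ell)}_i), \]
where numbers stand for constant kernels. Given the preceding layers, the components $f_i^{(\ell)}$ are i.i.d.\ with law $\N(0,\Sigma^{(\ell)})$.

A \emph{feature map} of $\Sigma$ is a Hilbert-valued function $u$ with $\ang{u(x),u(x')}=\Sigma[x,x']$. If $\rho[x,x']$ is the cosine of the angle between $u(x)$ and $u(x')$, the Hermite expansion of $\sigma$ gives (see \cite{DFS16})
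\begin{equation}\label{eq:hermite} \Psi(\Sigma)[x,x']=\sum_{j\ge0}a_j\nor{u(x)}\nor{u(x')}\rho[x,x']^j. \end{equation}
Here $0\le a_j\le C(1+j)^{-5/2}$, $a_1=1/4$, and $a_j=0$ for odd $j\ge3$. Each term is a positive semi-definite kernel. In particular,
\begin{equation}\label{eq:monotone} K^{(\ell+1)}\ge cK^{(\ell)}. \end{equation}

\subsection{Regular kernels}
We use the auxiliary grid $\G=\{1/k,2/k,\dots,1\}^d$, with its uniform probability. Write $\nor\cdot_\G$ for the $L^2(\G)$ norm of scalar or Hilbert-valued functions. A kernel acts on $L^2(\G)$ as an integral operator. A feature map $u$ on $\G$ then corresponds to the operator $U\alpha=\ang{\alpha,u(\cdot)}$, with $UU^\tau=\Sigma$ and $\nor U=\nor u_\G$.

A \emph{line} consists of the $k$ points of $\G$ obtained by varying one coordinate. Along a line we write $u_1,\dots,u_k$ for the values of $u$, and $u'_e=k(u_{e+1}-u_e)$ for the slope on the edge $e$ joining the vertices $e$ and $e+1$. Let
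\[ V(u)^2=\max_{e_0<e_1<\dots<e_p}\ \sum_{i=1}^p\nor{u'_{e_i}-u'_{e_{i-1}}}^2 . \]
We call $\Sigma$ \emph{$R$-regular} if it dominates the constant kernel $R^{-2}$, its feature maps are bounded by $R$ and $R$-Lipschitz on $[0,1]^d$, and $V(u)\le R$ on every line. By the first condition, every convex combination of values of $u$ has norm at least $1/R$.

For $H\in\{1,\frac12,\frac14,\dots\}$, divide $(0,1]^d$ into dyadic cubes of side $H$. Let $\Pi_H$ be the orthogonal projection of $L^2(\G)$ onto the functions that, on each cube, are affine in each variable separately. Set $P_H=\Id-\Pi_H$. The ranges of the $\Pi_H$ are nested, and $\operatorname{rank}\Pi_H\le(2/H)^d$.

The operator $\Pi_H$ is a product of $d$ commuting one-dimensional projections. Therefore
\begin{equation}\label{eq:lines} \nor{P_H\varphi}_\G^2\le k^{-d}\sum_{\text{lines}}\ \sum_{I}\ \min_{q\text{ affine}}\ \sum_{a\in I}\nor{\varphi_a-q_a}^2, \end{equation}
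where $I$ runs over the dyadic blocks of length $H$ in the line. If $H<1/k$, then $P_H=0$. Otherwise, each block has at most $2kH$ points. Choosing $q$ with the first value and the first slope of $u$ on $I$, we obtain for $R$-regular kernels
\begin{equation}\label{eq:jackson} \tr(P_H\Sigma)=\nor{P_Hu}_\G^2\le2dR^2H^3. \end{equation}

For distinct $x,x'\in\G$, let $\Gamma_{x,x'}(\Sigma)$ be the $2\times2$ Gram matrix of $u(x)$ and $(u(x')-u(x))/\nor{x'-x}$. It is linear in $\Sigma$. A direct computation for $\ell=1$, followed by \eqref{eq:monotone}, shows that
\begin{equation}\label{eq:nondeg} \Gamma_{x,x'}(K^{(\ell)})\ge c\,\Id_2 . \end{equation}
We measure differences of kernels by
\[ \tri\Delta_H=\max_{x\ne x'}\nor{\Gamma_{x,x'}(\Delta)}+\nor{T\Delta T}_1,\qquad T=\Pi_H+H^{-3/2}P_H. \]
In view of \eqref{eq:jackson}, the last term is a \emph{relative} error at scale $H$.

Finally, for operators $E_1,E_2\ge0$ and dyadic $\vartheta\le1$,
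\begin{equation}\label{eq:truncate} \nor{E_1-E_2}_1\le2\sum_{i=1,2}\sqrt{\tr(E_i)\tr(P_{\vartheta H}E_i)}+\Big(\frac2{\vartheta H}\Big)^{d/2}\nor{E_1-E_2}. \end{equation}
To see this, replace $E_i$ by $\Pi_{\vartheta H}E_i\Pi_{\vartheta H}$ using \eqref{eq:gram}. Then apply the Cauchy--Schwarz inequality to the eigenvalues of the remaining difference.

\section{Proof of Main Result}\label{sec:proof}

The core of the argument is the following estimate on the prior.

\begin{theorem}\label{thm:kernel}
For every $\varepsilon>0$ there are $c,C>0$ such that, if $H\in[1/k,c]$ is dyadic and $n\ge C(H^{-d}+\log k)$, then
\[ \PP\big(\tri{\Sigma^{(\ell)}-K^{(\ell)}}_H>\varepsilon\big)\le Ce^{-cn}\qquad\text{for }\ell=1,\dots,L. \]
\end{theorem}

We argue by induction over $\ell$, using two lemmas whose proofs are postponed.

\begin{lemma}\label{lem:regular}
(a) If $\Sigma$ is $R$-regular and $g\sim\N(0,\Sigma)$, then $\nor{\nor{P_H\sigma(g)}_\G^2}_{\psi_1}\le C_RH^3$ for every dyadic $H$.

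(b) There is $R$, independent of $k$ and $n$, such that all the $K^{(\ell)}$ are $R$-regular. With probability at least $1-Ck^de^{-n}$, so are all the $\Sigma^{(\ell)}$.
\end{lemma}

\begin{lemma}\label{lem:continuity}
Let $R$ be as in Lemma~\ref{lem:regular}(b). For every $\varepsilon>0$ there is $\eta>0$ such that, if $\Sigma$ is $R$-regular, $1/k\le H\le\eta$ and $\tri{\Sigma-K^{(\ell)}}_H\le\eta$, then $\tri{\Psi(\Sigma)-\Psi(K^{(\ell)})}_H\le\varepsilon$.
\end{lemma}

\noindent\emph{Base case.} We have $\Sigma^{(1)}=K^{(1)}$.

\smallskip
\noindent\emph{Induction step.} Writing $g_i=f_i^{(\ell)}$, we split
\[ \frac{\Sigma^{(\ell+1)}-K^{(\ell+1)}}{c_w^{(\ell)}}=\Big(\Psi(\Sigma^{(\ell)})-\Psi(K^{(\ell)})\Big)+\Big(\frac1{n_\ell}\sum_i\sigma(g_i)\otimes\sigma(g_i)-\Psi(\Sigma^{(\ell)})\Big). \]
By Lemma~\ref{lem:regular}(b), we may assume that $\Sigma^{(\ell)}$ is $R$-regular.

\smallskip
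\noindent\emph{First term.} Apply the induction assumption with the number $\eta$ from Lemma~\ref{lem:continuity}. The first term then has norm at most $\varepsilon$, outside an event of probability $Ce^{-cn}$.

\smallskip
\noindent\emph{Second term.} Condition upon $\Sigma^{(\ell)}$. The entries of $\Gamma_{x,x'}(\sigma(g_i)\otimes\sigma(g_i))$ have bounded $\psi_1$ norm, because $\sigma$ and the feature map are Lipschitz. Bernstein's inequality and a union bound over at most $k^{2d}$ pairs control the first part of $\tri\cdot_H$.

For the trace norm, let $\varphi_i=T\sigma(g_i)$. Since $P_{\vartheta H}T=H^{-3/2}P_{\vartheta H}$, Lemma~\ref{lem:regular}(a) gives
\begin{equation}\label{eq:tight} \nor{\nor{\varphi_i}_\G^2}_{\psi_1}\le C,\qquad \EE\nor{P_{\vartheta H}\varphi_i}_\G^2\le C\vartheta^3. \end{equation}
Let $E_1=n_\ell^{-1}\sum_i\varphi_i\otimes\varphi_i$ and $E_2=\EE E_1$. By independence, $\EE\nor{E_1-E_2}^2\le C/n$. Thus \eqref{eq:truncate} yields
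\[ \EE\nor{E_1-E_2}_1\le C\vartheta^{3/2}+C\big((\vartheta H)^{-d}/n\big)^{1/2}. \]
This is at most $\varepsilon$ if we choose first $\vartheta$ small and then $nH^d$ large. Since $\nor{\varphi_i\otimes\varphi_i}_1=\nor{\varphi_i}_\G^2$, inequality \eqref{eq:yur} gives $\nor{E_1-E_2}_1\le2\varepsilon$ outside an event of probability $e^{-cn}$.

\smallskip
\noindent\emph{Conclusion.} Adding the two terms and renaming $\varepsilon$ proves Theorem~\ref{thm:kernel}.\qed

\subsection{From the grid to the inputs}
In the rest of this section, $K=K^{(L)}[\X]$ and $\Sigma=\Sigma^{(L)}[\X]$ are $k\times k$ matrices, and $f_*$ stands for $f_*[\X]$. We say that a matrix $Q\ge0$ has \emph{standard decay} if
\[ \tr(Q)\le Ck,\qquad\sum_{i>j}\lambda_i(Q)\le Ckj^{-3/d}\quad\text{for }1\le j\le D. \]
This implies
\begin{equation}\label{eq:decay} \lambda_j(Q)\le C(D/j)^{(d+3)/d}\quad(j\le D),\qquad\log\det(\Id+Q)\le CD. \end{equation}
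Moreover, if $Q$ has standard decay, $Q'\ge0$ and $\sr(Q'-Q)=o(D)$, then
\begin{equation}\label{eq:logdet} \log\det(\Id+Q)-\log\det(\Id+Q')\le o(D). \end{equation}
Indeed, fix $\delta\in(0,1/2)$. The indices $j\le\delta D$ contribute at most $C\delta\log(1/\delta)D$. For the other indices $1+\lambda_j(Q)\le C_\delta$, so that
\[ \log\frac{1+\lambda_j(Q)}{1+\lambda_j(Q')}\le C_\delta\Big|\frac1{1+\lambda_j(Q')}-\frac1{1+\lambda_j(Q)}\Big|. \]
These terms sum to $o(D)$, by Mirsky's inequality and \eqref{eq:resolvent}.

In the next two lemmas, probabilities refer jointly to the inputs and to the prior.

\begin{lemma}\label{lem:inputs}
Let $n\ge D^\theta$ for a fixed $\theta>0$. With probability tending to one, $K$ and $\Sigma$ have standard decay. If $n/D\to\infty$, there is a sequence $\delta_k\to0$ such that, for large $k$,
\[ \PP\big(\sr(\Sigma-K)>\delta_kD\big)\le e^{-D/\delta_k}. \]
\end{lemma}

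\begin{proof}
Condition upon an $R$-regular $\Sigma^{(L)}$, and round each $x_i$ up to a point $\hat x_i\in\G$. By \eqref{eq:gram}, this changes $K$ and $\Sigma$ by at most $C$ in trace norm.

Let $w$ be a $2R$-Lipschitz Hilbert-valued function on $\G$, independent of the inputs, with $\nor{P_Hw}_\G^2\le aH^3$. On a cube with $N$ grid points, the matrix entries of $\Pi_H$ are bounded by $4^d/N$. Subtracting a constant on each cube, we obtain $\nor{P_Hw(x)}\le CH$ for every $x$. Bernstein's inequality for the independent points $\hat x_i$ then gives
\begin{equation}\label{eq:transfer} \PP\Big(\sum_{i=1}^k\nor{P_Hw(\hat x_i)}^2>CakH^3\Big)\le e^{-cakH}. \end{equation}
Also, the matrix with rows $\Pi_Hw(\hat x_i)$ has rank at most $(2/H)^d$. Apply these two facts to the feature maps of both kernels, for all dyadic $H\ge h$. By \eqref{eq:jackson}, the eigenvalues of index larger than $(2/H)^d$ sum to at most $CkH^3$. This is standard decay.

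Next, suppose that $\tri{\Sigma^{(L)}-K^{(L)}}_H\le\varepsilon$. Choose on $\G$ the feature maps
\begin{equation}\label{eq:features} u=T^{-1}\sqrt{T\Sigma^{(L)}T},\qquad\bar u=T^{-1}\sqrt{TK^{(L)}T}. \end{equation}
By \eqref{eq:ps}, $\nor{P_H(u-\bar u)}_\G^2\le\varepsilon H^3$. Use \eqref{eq:transfer} for $u$, $\bar u$ and $u-\bar u$, and then \eqref{eq:gram}. Outside the exceptional events,
\[ \sr(\Sigma-K)\le4(2/H)^d+C\sqrt\varepsilon\,kH^3+C. \]
Given $\delta>0$, take a dyadic $H\in[th,2th]$ with $t$ large, and then $\varepsilon$ small. For large $k$ the right hand side is at most $\delta D$. By Theorem~\ref{thm:kernel} and Lemma~\ref{lem:regular}(b), the total failure probability is at most $C_\delta\exp(-c_\delta\min\{n,kh\})$. Since $\min\{n,kh\}/D\to\infty$, a diagonal argument provides $\delta_k$.
\end{proof}

We also need lower bounds on the kernels. They are proved in Section~\ref{sec:approx}.

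\begin{lemma}\label{lem:approx}
(a) With probability tending to one, $K$ has at least $cD$ eigenvalues larger than $c$.

(b) Let $f_*\in C^\beta$ with $3/2<\beta<(d+3)/2$, and $n\ge D^\theta$. For both $Q=K$ and $Q=\Sigma$,
\[ \ang{f_*,(\Id+Q)^{-1}f_*}=O_\PP\Big(k\Big(\frac{\log k}{\min\{n,D\}}\Big)^{2\beta/d}\Big). \]
\end{lemma}

Part (a) and standard decay give \eqref{eq:spread}. In Theorem~\ref{thm:main} we may decrease $\beta$ so that (b) applies. Its right hand side is then $O_\PP(Dh^{2\beta-3}(\log k)^{2\beta/d})=o_\PP(D)$.

\subsection{From the kernels to the posteriors}
We now prove Theorem~\ref{thm:main}. Write $\EE_w$ for the prior expectation over the hidden layers, and set
\[ A=(\Id+K)^{-1},\quad\hat A=(\Id+\Sigma)^{-1},\quad B=A-\hat A,\quad M=\sqrt{\Id-sA}. \]
We have $\sqrt{1-s}\,\Id\le M\le\Id$, and $M=\sqrt S$ if $s=1$. Given the hidden layers and $y$, the outputs have law $\N(Sy+By,S+B)$. The posterior density of the hidden layers, relative to their prior, is proportional to
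\[ \Lambda=\Big(\frac{\det(\Id+K)}{\det(\Id+\Sigma)}\Big)^{1/2}e^{\ang{y,By}/2}, \]
and $\EE_w\Lambda$ is the ratio of the two marginal likelihoods. By convexity and \eqref{eq:ps},
\begin{equation}\label{eq:mixture} \W_2^2(M_\sharp\pi,M_\sharp\gamma)\le\frac{\EE_w\big[\Lambda\,(\nor{MBy}^2+\nor B_1)\big]}{\EE_w\Lambda}. \end{equation}
In view of \eqref{eq:spread}, it suffices to show that this quotient and $\log\EE_w\Lambda$ are both $o_\PP(D)$. We restrict to inputs for which $K$ has standard decay, and let $\mathcal E=\{\sr(\Sigma-K)\le\delta_kD\}$. On $\mathcal E$, inequality \eqref{eq:resolvent} gives $\nor B_1=o(D)$.

\smallskip
\noindent\emph{Denominator.} Let $\mathcal E'\subseteq\mathcal E$ be the event that, in addition, $\Sigma$ has standard decay and $\ang{f_*,\hat Af_*}\le\delta_kD$. Let $\delta_k$ tend to zero slowly enough. Then, with probability tending to one over the inputs, $\mathcal E'$ has prior probability at least $1/2$. By Jensen's inequality and \eqref{eq:logdet},
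\[ \log\EE_w\Lambda\ge-o(D)+\tfrac12\ang{y,\bar By},\qquad\bar B=\EE_w[B\,|\,\mathcal E']. \]
The matrix $\bar B$ is independent of $\xi$. Since $A^2\le A$ and $\hat A^2\le\hat A$, the three quantities $\nor{\bar B}_1$, $\ang{f_*,\bar Bf_*}$ and $\nor{\bar Bf_*}^2$ are $o_\PP(D)$. Expanding $y=f_*+\sqrt s\,\xi$, we conclude that
\begin{equation}\label{eq:lower} \log\EE_w\Lambda\ge-o_\PP(D). \end{equation}

\smallskip
\noindent\emph{Numerator.} Define
\[ \Lambda'=\Lambda\exp\big(-\tfrac12\ang{f_*,Af_*}-\sqrt s\ang{Af_*,\xi}\big),\qquad z=By-Af_*=\sqrt sA\xi-\hat Ay. \]
The factor $\Lambda'/\Lambda=e^{o_\PP(D)}$ does not depend on the hidden layers, and $\nor{z-By}^2=o_\PP(D)$. We integrate over $\xi$ for a fixed $\Sigma$. The exponent in $\Lambda'$, combined with that of the Gaussian density, is $-q(\xi)/2$, where
\[ q(\xi)=\nor{M\xi}^2+\ang{y,\hat Ay}=q(\xi_0)+\ang{\zeta,(\Id-sB)\zeta},\qquad\zeta=\xi-\xi_0. \]
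Here $\xi_0$ minimizes $q$, and $\Id-sB=M^2+s\hat A$ is positive definite.

As $M$ commutes with $A$, we have $\nor{Mz(\xi_0)}^2\le2q(\xi_0)$. Moreover, $z(\xi)=z(\xi_0)+\sqrt sB\zeta$ and $M^2\le\Id-sB$. It follows that $\nor{Mz}^2\le4q(\xi_0)+2\ang{\zeta,B^2(\Id-sB)\zeta}$, and hence
\[ -\tfrac12q(\xi)+\tfrac18\nor{Mz}^2\le-\tfrac12\ang{\zeta,(\Id-sB)(\Id-B^2/2)\zeta}. \]
To evaluate the resulting Gaussian integral, observe that
\[ \det(\Id+\Sigma)\det(\Id-sB)=\det\big(s\Id+M(\Id+\Sigma)M\big)=\det(\Id+\tilde\Sigma), \]
where $\tilde\Sigma=K+M(\Sigma-K)M=sS+M\Sigma M\ge0$. Also $\det(\Id-B^2/2)^{-1/2}\le e^{\nor B_1}$, because $B^2\le\Id$. We obtain
\begin{equation}\label{eq:annealed} \EE_\xi\big[\Lambda'e^{\nor{Mz}^2/8}\big]\le\Big(\frac{\det(\Id+K)}{\det(\Id+\tilde\Sigma)}\Big)^{1/2}e^{\nor B_1}. \end{equation}
The same computation without $z$ gives $\EE_\xi\Lambda'\le\det(\Id+K)^{1/2}\le e^{CD}$, for every $\Sigma$.

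On $\mathcal E$ we have $\sr(\tilde\Sigma-K)\le\delta_kD$. By \eqref{eq:logdet}, the right hand side of \eqref{eq:annealed} is then $e^{o(D)}$, uniformly. Markov's inequality and Lemma~\ref{lem:inputs} show that, with probability tending to one,
\begin{equation}\label{eq:upper} \EE_w\big[\Lambda e^{\nor{Mz}^2/8}1_{\mathcal E}\big]\le e^{o(D)},\qquad\EE_w[\Lambda1_{\mathcal E^c}]\le e^{-2D}. \end{equation}

\smallskip
\noindent\emph{Conclusion.} By \eqref{eq:lower} and \eqref{eq:upper}, $\log\EE_w\Lambda=o_\PP(D)$. Furthermore, with probability tending to one, $\mathcal E^c$ has posterior probability at most $e^{-D}$. Its contribution to \eqref{eq:mixture} is negligible, since $\nor{MBy}^2+\nor B_1\le\nor y^2+k=O_\PP(k)$. On $\mathcal E$, Jensen's inequality gives
\[ \frac{\EE_w[\Lambda\nor{Mz}^21_{\mathcal E}]}{\EE_w\Lambda}\le8\log\Big(1+\frac{\EE_w[\Lambda e^{\nor{Mz}^2/8}1_{\mathcal E}]}{\EE_w\Lambda}\Big)=o_\PP(D). \]
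Together with the bounds on $\nor B_1$ and $\nor{z-By}$, this proves Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
A sample $\bar v$ from $\gamma$ satisfies $\bar v-f_*=-Af_*+\sqrt sS\xi+\sqrt SZ$, where $Z$ is an independent standard Gaussian vector. The first term has squared norm $o_\PP(D)$. The rest is Gaussian with covariance $S+sS^2\le2\Id$, so its squared norm has variance $O_\PP(D)$.

For $s<1$, an optimal coupling gives $\nor{v-\bar v}^2=o_\PP(D)$, and the two means differ by at most $\W_2(\pi,\gamma)$. This proves the first two claims in (1). The squared radius of the credible ball is $\tr(S)+o_\PP(D)$, whereas the squared distance from its center to $f_*$ is $s\tr(S^2)+o_\PP(D)$. Coverage follows from \eqref{eq:spread}.

For $s=1$, the same argument gives
\[ \nor{v-f_*}^2\ge\nor{\sqrt S(v-f_*)}^2=\tr(S^2)+\tr(S^3)+o_\PP(D), \]
which completes (2).
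\end{proof}

\section{Proof of Lemma \ref{lem:regular}}\label{sec:regular}

Let $\Sigma$ be $R$-regular, with feature map $u$, and let $g\sim\N(0,\Sigma)$. Constants may depend on $R$. Fix a line. Almost surely $g$ vanishes at none of its vertices, so the line splits into \emph{runs}: maximal intervals of vertices on which $g$ has constant sign. For a run $J$, let $\mu_J$ be the maximum of $|g'_e|$ over the edges with an endpoint in $J$. We claim that
\begin{equation}\label{eq:Y} Y(g)=\sum_J\mu_J^2\quad\text{satisfies}\quad\nor{Y(g)}_{\psi_1}\le C. \end{equation}

Let $V_e$ be defined as $V(u)$, using only the edges up to $e$. Introduce the increasing time change
\[ \omega_e=\frac{e/k+V_e^2}{1+R^2}\in[0,1]. \]
For $e<e'$ we have $V_{e'}^2\ge V_e^2+\nor{u'_{e'}-u'_e}^2$. Hence $\EE|g'_{e'}-g'_e|^2\le C(\omega_{e'}-\omega_e)$.

Let $t\ge1$. By Dudley's inequality, the oscillation of $g'$ on an $\omega$-interval of length $2^{1-i}$ has mean at most $C2^{-i/2}$. By Gaussian concentration, its square exceeds $C2^{-i}(t+i)$ with probability at most $e^{-t-2i}$. Take a union bound over the intervals $[a2^{-i},(a+2)2^{-i}]$ and over $i\ge0$. With probability at least $1-Ce^{-t}$, we obtain $\max_e|g'_e|^2\le Ct$ and
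\begin{equation}\label{eq:modulus} \operatorname{osc}(g';[e,e'])^2\le C(\omega_{e'}-\omega_e)\Big(t+\log\frac1{\omega_{e'}-\omega_e}\Big)\quad\text{for all }e<e'. \end{equation}

On this event, the first and last runs contribute at most $Ct$ to $Y(g)$. Any other run $J$ is entered and left through edges $e<e'$ on which $g'$ has opposite signs. Thus $\mu_J\le\operatorname{osc}(g';[e,e'])$. Put $p_a=\omega_a-\omega_{a-1}$ for the interior vertices, so that
\[ \omega_{e'}-\omega_e=\sum_{a\in J}p_a\ge c|J|/k. \]
Every $a\in J$ is within $|J|$ edges of a vertex of opposite sign. Therefore $|g_a|\le C\sqrt t\,(\omega_{e'}-\omega_e)$. Substituting this in the logarithm in \eqref{eq:modulus} and summing over the runs gives
\[ Y(g)\le Ct+C\sum_ap_a\log^+\frac1{|g_a|}. \]
The weights $p_a$ are deterministic and sum to at most one. Each $g_a$ has variance at least $R^{-2}$, so Jensen's inequality yields
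\[ \EE\exp\Big(\frac12\sum_ap_a\log^+\frac1{|g_a|}\Big)\le1+\max_a\EE|g_a|^{-1/2}\le C. \]
Hence $\PP(Y(g)>Ct)\le Ce^{-t}$, which is \eqref{eq:Y}.

\smallskip
\noindent\emph{Part (a).} We use \eqref{eq:lines}, assuming $H\ge1/k$. On a block where $g$ has constant sign, $\sigma(g)$ equals $g$ or $0$. These blocks contribute at most the right hand side of \eqref{eq:lines} for $g$. That quantity is the squared norm of a Gaussian vector, with mean at most $2dR^2H^3$.

On any other block $I$, each vertex $a$ belongs to a run $J$ that is entered or left within $I$, and $|g_a|\le H\mu_J$. A run occurs in this way for at most two blocks. Taking $q=0$, these blocks contribute at most $4kH^3Y(g)$ to the sum along the line. There are $dk^{d-1}$ lines, so (a) follows from \eqref{eq:Y} and the triangle inequality for $\nor\cdot_{\psi_1}$.

\smallskip
\noindent\emph{Part (b).} For every chain of edges $e_0<\dots<e_p$, we have
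\begin{equation}\label{eq:chain} \sum_i|\sigma(g)'_{e_i}-\sigma(g)'_{e_{i-1}}|^2\le\sum_i|g'_{e_i}-g'_{e_{i-1}}|^2+8Y(g). \end{equation}
Indeed, let $J$ and $J'$ be the runs containing the vertices $e_{i-1}$ and $e_i+1$. If $J=J'$, the $i$-th term on the left is bounded by the $i$-th term on the right. Otherwise, it is at most $2\mu_J^2+2\mu_{J'}^2$, and $[e_{i-1},e_i]$ contains the edge leaving $J$ and the edge entering $J'$. Each edge belongs to at most two of these intervals, which proves \eqref{eq:chain}.

Taking expectations in \eqref{eq:chain} bounds $V$ for the feature map $x\mapsto\sigma(g[x])\in L^2(\PP)$ of $\Psi(\Sigma)$. This map is also bounded and Lipschitz. The bias provides the lower bound by a constant kernel. Starting from the affine feature map of $K^{(1)}$, we conclude that all the $K^{(\ell)}$ are regular.

The random kernel $\Sigma^{(\ell)}$ has a feature map $u$ in dimension at most $\kappa n+d+1$. We can write $f^{(\ell)}=Zu$, for an independent standard Gaussian matrix $Z$ with $n_\ell$ rows. Suppose that $\Sigma^{(\ell)}$ is regular. Outside an event of probability $Ck^de^{-n}$, the operator norm of $Z/\sqrt{n_\ell}$ is bounded, and \eqref{eq:Y} gives $n_\ell^{-1}\sum_iY(f_i^{(\ell)})\le C$ on every line. The map $\sigma(Zu)/\sqrt{n_\ell}$ is then bounded and Lipschitz. Averaging \eqref{eq:chain} over the neurons bounds its variation $V$. Thus $\Sigma^{(\ell+1)}$ is regular with a larger constant, and $L-1$ steps complete the proof.\qed

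\section{Proof of Lemma \ref{lem:continuity}}\label{sec:continuity}

In this section $K=K^{(\ell)}$, and a bar marks the quantities associated with $K$.

We begin with the first part of $\tri\cdot_H$. Fix $x\ne x'$ and put $r=\nor{x-x'}$. Then $\Gamma_{x,x'}(\Psi(\Sigma))$ is the second moment matrix of
\[ \Big(\sigma(a),\ b\int_0^11_{\{a+trb>0\}}\,dt\Big),\qquad(a,b)\sim\N(0,\Gamma_{x,x'}(\Sigma)). \]
By \eqref{eq:ps}, we can couple $(a,b)$ and $(\bar a,\bar b)$ at $L^2$ distance $C\sqrt\eta$. The variable $\bar a+tr\bar b$ has variance at least $R^{-2}$. For each $t$, the two indicators therefore differ with probability at most $C\eta^{1/4}$. By H\"older's inequality, the difference of the second moment matrices tends to zero with $\eta$, uniformly in $x,x'$.

For the trace norm, fix a large integer $J$, and assume that $\eta$ is small depending on $J$. The $j$-th kernel in \eqref{eq:hermite} has feature map $\sqrt{a_j}F_j(u)$, where
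\[ F_j(u)=\nor u\,(u/\nor u)^{\otimes j}. \]
On the region $1/(2R)\le\nor u\le2R$, the first derivative of $F_j$ has operator norm at most $C\sqrt{1+j}$, and the second at most $C(1+j)$. To check this, differentiate $\nu(t)^{\otimes j}$ along a curve of unit vectors. Since $\dot\nu\perp\nu$, the first derivative is a sum of $j$ orthogonal terms. The second consists of $j$ terms containing $\ddot\nu$, and twice the sum of $\binom j2$ orthogonal terms containing two factors $\dot\nu$.

Choose a grid point $x_Q$ in each dyadic cube $Q$ of side $H$, and expand $F_j$ around $u(x_Q)$. The operator $P_H$ acts on each cube separately and annihilates constants. Hence
\begin{equation}\label{eq:linearize} P_HF_j(u)=F_j'(u(x_Q))\,P_Hu+\mathcal R_j\quad\text{on }Q,\qquad\nor{\mathcal R_j}_\G\le C(1+j)H^2. \end{equation}
We split the series \eqref{eq:hermite} into three ranges.

\smallskip
\noindent\emph{Low degrees, $j\le J$.} Choose $u$ and $\bar u$ as in \eqref{eq:features}, with $\Sigma$ and $K$ as the two kernels. Then $\nor{T(u-\bar u)}_\G^2\le\eta$. In particular, $u-\bar u$ is a Lipschitz function with mean square at most $\eta$, which gives $\max_\G\nor{u-\bar u}\le C\eta^{1/(d+2)}$. Subtracting the two versions of \eqref{eq:linearize} and using \eqref{eq:jackson}, we get
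\[ \nor{T(F_j(u)-F_j(\bar u))}_\G\le C_J\big(\eta^{1/(d+2)}+\sqrt H\big). \]
Both $TF_j(u)$ and $TF_j(\bar u)$ have norm at most $C_J$. By \eqref{eq:gram} and $H\le\eta$, this range contributes at most $C_J\eta^{1/(d+2)}$.

\smallskip
\noindent\emph{Intermediate degrees, $J<j\le H^{-2}/J$.} By \eqref{eq:linearize} and \eqref{eq:jackson}, $\nor{TF_j(u)}_\G^2\le C(j+j^2H)$, and likewise for $\bar u$. These terms are positive operators, so their trace norms are their traces. They contribute at most
\[ C\sum_{J<j\le H^{-2}/J}j^{-5/2}(j+j^2H)\le CJ^{-1/2}. \]

\smallskip
\noindent\emph{High degrees, $j>H^{-2}/J$.} Only even $j$ occur. We have
\[ 1-\rho[x,x']^2=r^2\,\frac{\det\Gamma_{x,x'}(\Sigma)}{\nor{u(x)}^2\nor{u(x')}^2}. \]
By \eqref{eq:nondeg} and the assumption, $\rho^2,\bar\rho^2\le1-cr^2$ and $|\rho^2-\bar\rho^2|\le C\eta r^2$. It follows that
\[ |\rho^j-\bar\rho^j|\le C\eta\,jr^2e^{-cjr^2}\le C\eta\,e^{-cjr^2/2}. \]
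Also $\nor{u(x)}$ and $\nor{\bar u(x)}$ differ by at most $C\eta$. After summing over $j$, the two high degree kernels differ at $(x,x')$ by at most $C_J\eta H^3\exp(-cr^2/(JH^2))$.

Let $E_1,E_2$ be these kernels multiplied by $T$ on both sides. Since $H\ge1/k$ and $T\le H^{-3/2}\Id$, averaging the squared pointwise bound gives $\nor{E_1-E_2}\le C_J\eta H^{d/2}$. Moreover, $E_1\le T\Psi(\Sigma)T$ and $E_2\le T\Psi(K)T$. Thus \eqref{eq:tight} and \eqref{eq:truncate} imply
\[ \nor{E_1-E_2}_1\le C\vartheta^{3/2}+C_J\vartheta^{-d/2}\eta. \]

To conclude, choose $J$ large, then $\vartheta$ small, and finally $\eta$ small.\qed

\section{Proof of Lemma \ref{lem:approx}}\label{sec:approx}

Write $\nor\cdot_{(m)}$ for the $L^2(\R^d)$ Sobolev norm of order $m$, and fix $m=(d+3)/2\ge2$. Bounds for half-integer orders follow by interpolation between the adjacent integers.

We first recall a ridge representation, in the spirit of \cite{Bac17a,Ong20}. For $\phi\in C_c^\infty(\R^d)$, Fourier inversion in polar coordinates gives
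\[ \phi(x)=\int_{\mathbb S^{d-1}}\phi_\nu(\ang{\nu,x})\,d\nu,\qquad\hat\phi_\nu(t)=c_d|t|^{d-1}\hat\phi(t\nu). \]
By Plancherel's identity, the squared $W^{2,2}(\R)$ norms of the $\phi_\nu$ have integral at most $C\nor\phi_{(m)}^2$. Let $\chi$ be a smooth cutoff equal to $1$ on $[-\sqrt d,\sqrt d]$ and supported in $[-r_0,r_0]$, where $r_0=\sqrt d+1$. Taylor's formula gives, for $x\in[0,1]^d$,
\[ \phi(x)=\int_{\mathbb S^{d-1}}\int_{-r_0}^{r_0}(\chi\phi_\nu)''(t)\,\sigma(\ang{\nu,x}-t)\,dt\,d\nu. \]
Let $(w,b)$ be the parameters of a first layer neuron, and define
\[ \varphi(x)=\sigma(\ang{w,x}+b)\,1_{\{1\le\nor w\le2,\ |b|\le2r_0\}},\qquad Q_0=\EE[\varphi\otimes\varphi]. \]
Restricted to the event in the indicator, the law of $(w,-b)/\nor w$ has a density bounded below on $\mathbb S^{d-1}\times[-r_0,r_0]$. By homogeneity of $\sigma$, there is thus a random variable $\alpha$ such that
\begin{equation}\label{eq:embedding} \phi=\EE[\alpha\varphi]\ \text{ on }[0,1]^d,\qquad\EE\alpha^2\le C\nor\phi_{(m)}^2. \end{equation}
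By \eqref{eq:monotone}, $K^{(L)}\ge cQ_0$. Consequently, if $\bar u$ is a feature map of $K^{(L)}$, we can also write $\phi=\ang{\alpha,\bar u}$ with $\nor\alpha\le C\nor\phi_{(m)}$.

\smallskip
\noindent\emph{Part (a).} Place $cD$ disjoint cubes of side $h$ in $[0,1]^d$. On each of them take a rescaled smooth bump $\psi_a$, equal to $1$ on the concentric cube of side $h/2$. With probability tending to one, every smaller cube contains at least $ckh^d=ch^{-3}$ inputs. For $\phi=\sum_at_a\psi_a$, we then have
\[ \nor\phi_{(m)}^2\le Ch^{-3}\nor t^2\le C\nor{\phi[\X]}^2. \]
The representation above and the Cauchy--Schwarz inequality give
\[ \nor{\phi[\X]}^2\le C\nor\phi_{(m)}\ang{\phi[\X],K\phi[\X]}^{1/2}. \]
Hence the quadratic form of $K$ is bounded below by $c$ on a subspace of dimension $cD$.

\smallskip
\noindent\emph{Part (b).} Take a dyadic $H$ with $H^d\asymp C_0\log k/\min\{n,D\}$, where $C_0$ is a large constant. Set $\lambda=H^{d+3}$. For large $k$ we have $h\le H\le1$. We claim that, with probability tending to one,
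\begin{equation}\label{eq:domination} \lambda\Id+\Sigma^{(L)}\ge c(\lambda\Id+Q_0)\quad\text{on }L^2(\G). \end{equation}

For the first hidden layer we bound the leverage of $\varphi$, as is customary for random features \cite{Bac17b}. Mollify $\sigma$ with an even kernel supported in $[-H,H]$. This changes $\varphi$ by at most $H$, on a slab containing a fraction at most $CH$ of $\G$. After multiplication by a fixed cutoff, the mollified function has squared Sobolev norm at most $CH^{3-2m}=CH^{-d}$. By \eqref{eq:ridge} and \eqref{eq:embedding},
\[ \ang{\varphi,(\lambda\Id+Q_0)^{-1}\varphi}_\G\le CH^3/\lambda+CH^{-d}\le CH^{-d}. \]
If $C_0$ is large, \eqref{eq:chernoff} proves \eqref{eq:domination} with $\Sigma^{(2)}$ in place of $\Sigma^{(L)}$.

For the later layers we use the neurons that are active on the whole grid. Condition upon an $R$-regular $\Sigma^{(\ell)}$, and let $g\sim\N(0,\Sigma^{(\ell)})$. Then $g$ is the sum of a Gaussian constant of variance $R^{-2}$ and an independent process, whose expected supremum norm is bounded by Dudley's inequality. Thus $g\ge0$ on $\G$ with probability at least $c$. By \eqref{eq:jackson},
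\[ \EE\ang{g,(\lambda\Id+\Sigma^{(\ell)})^{-1}g}_\G\le\tr(\Pi_H)+\lambda^{-1}\tr(P_H\Sigma^{(\ell)})\le CH^{-d}. \]
Markov's inequality therefore provides an event $E$, of probability at least $c/2$, on which $g\ge0$ and this quadratic form is at most $CH^{-d}$.

A standard Gaussian variable has second moment at least $c'$ on any event of probability $c/2$. Applying this to every linear functional of $g$ gives $\EE[g\otimes g\,1_E]\ge c'\Sigma^{(\ell)}$. Since $\sigma(g)\otimes\sigma(g)\ge g\otimes g\,1_E$, inequality \eqref{eq:chernoff} for the vectors $g1_E$ yields
\[ \lambda\Id+\Sigma^{(\ell+1)}\ge c(\lambda\Id+\Sigma^{(\ell)}) \]
with probability tending to one. This proves \eqref{eq:domination}.

Finally, extend $f_*$ to a compactly supported $C^\beta$ function. Convolve it, at scale $H$, with a smooth kernel having sufficiently many vanishing moments. As $\beta<m$, the resulting $\phi$ satisfies $\nor{f_*-\phi}_\infty\le CH^\beta$ and $\nor\phi_{(m)}\le CH^{\beta-m}$. Let $u$ be a feature map of $\Sigma^{(L)}$ or of $K^{(L)}$. By \eqref{eq:ridge}, \eqref{eq:embedding} and either \eqref{eq:domination} or $K^{(L)}\ge cQ_0$, there is $\alpha$ with
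\[ \nor{f_*-\ang{\alpha,u}}_\G^2+H^{d+3}\nor\alpha^2\le CH^{2\beta}. \]
In particular, $1+\nor\alpha^2\le CkH^{2\beta}$. The vector $\alpha$ does not depend on the inputs. Rounding them to $\G$ and taking the expectation over them, we obtain
\[ \EE_\X\sum_{i=1}^k|f_*(x_i)-\ang{\alpha,u(x_i)}|^2\le CkH^{2\beta}+C(1+\nor\alpha^2)/k\le CkH^{2\beta}. \]
Part (b) follows from Markov's inequality and \eqref{eq:ridge}, now in $\R^k$ with $\lambda=1$.\qed

\section{Networks below the threshold}\label{sec:narrow}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
Let $r_k$ be the expression inside $O_\PP$ in the statement, and use the notation of Section~\ref{sec:proof}. The posterior density is proportional to $e^{\mathcal L(v)}$, where
\[ \mathcal L(v)=\sqrt s\ang{v-f_*,\xi}-\tfrac12\nor{v-f_*}^2. \]
Given the hidden layers, the prior mean of $e^{\mathcal L}$ is
\[ \frac{\exp\big(\frac12s\nor\xi^2-\frac12\ang{y,\hat Ay}\big)}{\det(\Id+\Sigma)^{1/2}}\ge\frac{\exp\big(-\frac12\ang{f_*,\hat Af_*}-\sqrt s\ang{\hat Af_*,\xi}\big)}{\det(\Id+\Sigma)^{1/2}}. \]
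The matrix $\Sigma$ has rank at most $\kappa n+1$. If it has standard decay, \eqref{eq:decay} gives $\log\det(\Id+\Sigma)\le Cn\log(2D/n)$.

Consider the event that $\Sigma$ has standard decay and $\ang{f_*,\hat Af_*}\le tr_k$. By Lemmas~\ref{lem:inputs} and~\ref{lem:approx}, for large $t$ it has prior probability at least $1/2$, outside a set of inputs of arbitrarily small probability. Applying Jensen's inequality on this event, as for \eqref{eq:lower}, we get
\[ \log\int e^{\mathcal L}\,d\PP_{f^{(L)}[\X]}\ge-O_\PP(r_k). \]
On the other hand, $\EE_\xi\exp(\mathcal L(v)+\frac{1-s}2\nor{v-f_*}^2)=1$ for every $v$. The inequalities of Jensen and Markov now give
\[ \frac{1-s}2\int\nor{v-f_*}^2\,d\pi\le\log\int e^{\frac{1-s}2\nor{v-f_*}^2}d\pi=O_\PP(r_k). \]

If $\theta>3/(2\beta)$ and $n/D\to0$, then $r_k=o(D)$. Since $\int\nor{v-f_*}^2d\gamma\ge\tr(S)$, the triangle inequality yields $\W_2(\pi,\gamma)\ge\sqrt{\tr(S)}-o_\PP(\sqrt D)$. The last assertion follows from \eqref{eq:spread}.
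\end{proof}

\end{document}
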